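\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{observation}[lemma]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\OME}{\mathsf{OvME}}
\newcommand{\HS}{\mathsf{HS}}

\title{One Expander or Many in Graph Streams:\\ Multi-Pass Space Lower Bounds from Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To understand whether a streaming algorithm can tell if a graph is clusterable, Assadi, Chatziafratis, \L\k{a}cki, Mirrokni and Wang introduced the One-vs-Many-Expanders problem. They proved that distinguishing one $n$-vertex expander from $n^{1/2-\delta}$ disjoint expanders in one pass takes $\Omega(n^{\delta}/\log n)$ space. We prove an almost-linear multi-pass bound, and show that large girth alone is responsible for it. All our lower bounds are for adversarially ordered streams.
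\begin{itemize}
\item Fix $d\ge 3$ and take \emph{any} two $n$-vertex graphs of girth at least $g$, each a union of $d$ disjoint perfect matchings. Distinguishing relabeled copies of the two graphs in $p$ passes requires $n^{1-O(p/g+\sqrt{p/\log n})}$ space. This is $n^{1-o(1)}$ whenever $p=o(g)$.
\item Let $K$ be the order of a $6$-regular bipartite Lubotzky--Phillips--Sarnak graph. Distinguishing one $6$-regular Ramanujan graph from $n/K\ge2$ disjoint ones on $K$ vertices requires $n^{1-o(1)}$ space in $o(\log K)$ passes, whereas $O(\log K)$ passes and $O(\sqrt K\log n)$ space suffice. For $p\le\log K\le\sqrt{\log n}$, the space complexity is $n^{1-\Theta(p/\log K)}$.
\item Estimating Dasgupta's hierarchical clustering cost within a factor $o(n)$ in $O(1)$ passes, or within $n^{1-\Omega(1)}$ in $o(\log n)$ passes, requires $n^{1-o(1)}$ space. A factor of $n/2$ is trivial.
\end{itemize}
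The proof turns one graph into the other by edge switches, and shows that a small-space algorithm notices each switch only with inverse-polynomial probability.
\end{abstract}

\section{Introduction}

An expander has no cluster structure at any scale. A disjoint union of many small expanders has as clear a cluster structure as one could ask for. Any useful measure of clusterability separates these two graphs, so an algorithm that estimates such a measure has to separate them too.

Assadi, Chatziafratis, \L\k{a}cki, Mirrokni and Wang~\cite{ACLMW} isolated this task in their study of hierarchical clustering (HC) in graph streams, and named it \emph{One-vs-Many-Expanders} ($\OME$). They showed that one pass and $n\cdot\mathrm{polylog}(n)$ space suffice to compute a good hierarchy, and they used $\OME$ to show that polylogarithmic space does not suffice even to estimate its cost crudely. Their bound for $\OME$ applies to a single pass, never exceeds $\sqrt n$, and vanishes once there are $\sqrt n$ clusters. This leaves the basic question open.
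\begin{center}
\emph{Can an algorithm with a few passes and $n^{0.99}$ space tell an expander\\ from a graph that falls apart into tiny clusters?}
\end{center}
We show that it cannot. The reason has little to do with expansion: among unions of $d$ perfect matchings whose girth is much larger than the number of passes, such an algorithm cannot tell any graph from any other.

\subsection{Background, Problem Definition, and Related Work}

A graph streaming algorithm reads the edges of a graph on the vertex set $[n]$ in $p$ passes, in the same adversarial order each time, and keeps $s$ bits of memory. We say that it \emph{distinguishes} $G$ from $G'$ if it accepts every graph isomorphic to $G$ and rejects every graph isomorphic to $G'$, with probability at least $2/3$, for every edge order.

\paragraph{Clustering.} Dasgupta's cost~\cite{Das} of a hierarchy charges each edge the size of the smallest cluster containing both endpoints. We write $\OPT(G)$ for the minimum cost. It is shown in~\cite{ACLMW} that one pass needs $\Omega(n^{\delta}/\log n)$ space to distinguish one expander of logarithmic degree from $n^{1/2-\delta}$ of them, and hence to estimate $\OPT$ within $o(n^{1/2-\delta})$. Near-linear space is shown there to be necessary for ratios $o(\log n/\log\log n)$, even with polylogarithmically many passes.

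\paragraph{Counting cycles.} $\OME$ was proposed as an expander counterpart of the gap cycle counting problem of Verbin and Yu~\cite{VY}, which asks to distinguish disjoint $k$-cycles from disjoint $2k$-cycles. Verbin and Yu proved a one-pass bound of $n^{1-O(1/k)}$. Assadi, Kol, Saxena and Yu~\cite{AKSY} gave the first multi-pass bound. Assadi and N~\cite{AN} obtained the tradeoff $n^{1-O(p/k)}$ for a version in which extra ``noise'' paths are added to both graphs. These proofs use long paths of degree-two vertices, which expanders do not have.

\paragraph{Planted partitions.} The Max-Cut lower bounds of Kapralov, Khanna and Sudan~\cite{KKS} and of Kapralov and Krachun~\cite{KK} hide a bipartition in a sparse random graph. As noted in~\cite{ACLMW}, they are close in spirit to $\OME$ with two expanders. Fei, Minzer and Wang~\cite{FMW25,FMW26} extended this line to many passes and to general constraint satisfaction problems, reaching the bound $\max\{\Omega(\sqrt n/p),\,n\cdot2^{-O(p)}\}$. These results concern particular random instances, built from partial matchings, with a constant number of planted classes. They do not address prescribed graphs or small components.

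\subsection{Our Contributions}

Call a graph a \emph{$d$-matching graph} if its edge set is a disjoint union of $d$ perfect matchings. By K\H{o}nig's theorem, every $d$-regular bipartite graph is one. Our main result holds for every pair of such graphs.

\begin{result}[Theorem~\ref{thm:main}]\label{res:main}
Fix $d\ge3$. Every $p$-pass algorithm that distinguishes two given $n$-vertex $d$-matching graphs of girth at least $g$ uses $n^{1-O(p/g+\sqrt{p/\log n})}$ space. In particular, it uses $n^{1-o(1)}$ space if $p=o(g)$.
\end{result}

The second statement follows because the girth is always $O(\log n)$. In distributed computing, a standard lower bound argument notes that high-girth regular graphs have identical local views~\cite{Lin}. Result~\ref{res:main} provides such a principle for streaming algorithms, although they read the whole graph. To prove that a parameter is hard to estimate, it now suffices to exhibit two high-girth $d$-matching graphs on which it differs. Nothing is added to the two graphs. The parameter may therefore be one that a few edges can change drastically, such as the spectral gap.

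We apply this to $\OME$ in its most extreme form, where all expanders are $6$-regular Ramanujan graphs. The cluster size $K$ ranges over a set $\mathcal K$ of integers whose consecutive ratios tend to $1$.

\begin{result}[Theorem~\ref{thm:ovme}]\label{res:ovme}
For $K\in\mathcal K$, distinguishing one expander from $n/K\ge2$ expanders on $K$ vertices requires $n^{1-o(1)}$ space in $o(\log K)$ passes. With $O(\log K)$ passes, $O(\sqrt K\log n)$ space suffices. For $p\le\log K\le\sqrt{\log n}$, the $p$-pass space complexity is $n^{1-\Theta(p/\log K)}$.
\end{result}

For $n^{1/2-\delta}$ clusters, this raises the bound of~\cite{ACLMW} from about $n^\delta$ in one pass to $n^{1-o(1)}$ in $o(\log n)$ passes. It also makes the analogy with cycle counting quantitative: for small clusters the tradeoff is the same, with $\log K$ in place of the cycle length.

\begin{result}[Theorem~\ref{thm:hc}]\label{res:hc}
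For $2\le Q\le n$, estimating $\OPT$ within a factor $n/Q$ in $p$ passes requires $n^{1-O(p/\log Q+\sqrt{p/\log n})}$ space, even on unweighted graphs of maximum degree $6$.
\end{result}

Counting the edges gives an $(n/2)$-approximation. So with $O(1)$ passes and $n^{1-\Omega(1)}$ space, counting edges is optimal up to a constant factor.

\paragraph{Limitations.} Our bounds are at best $n/2^{O(\sqrt{p\log n})}$, and we do not know whether the term $\sqrt{p/\log n}$ is necessary. For Max-Cut itself, the bound of~\cite{FMW26} is stronger than what Result~\ref{res:main} can give. The edge order in our proof depends on the graph, so we claim nothing about random-order streams.

\subsection{Our Techniques}

We do not compare a planted distribution with a random one. We walk from $G$ to $G'$ by $O(n^2)$ \emph{switches}, each of which exchanges the endpoints of two edges. We show that one switch changes the acceptance probability by $O(n^{-3})$.

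Because the girth is large, a deep tree hangs off each of the two switched edges. If these two trees were mixed in with many copies of the same tree, wired to each other at random, then detecting the switch would be a form of pointer chasing. We prove that its advantage decays exponentially in the depth. The proof uses the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW}, which was adapted to matchings in~\cite{FMW25} and to pointer chasing in~\cite{MYZ}. It also uses the KKL inequality in the manner of~\cite{GKKRW}. Paying for many hybrid steps with a very small advantage, and hiding a bit as a product of signs along a path, are ideas from~\cite{AKSY,AN}.

The main obstacle is that $G$ is a fixed graph and contains no randomly wired part. We create one without the algorithm noticing. By scheduling certain subtrees of $G$ in a special order, we can apply a hidden permutation inside them and then undo it, leaving only a commutator. This step borrows from Barrington's theorem~\cite{Bar}. Permutation hiding of a different kind appears in semi-streaming lower bounds~\cite{CKPSSY,AS}.

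\section{Preliminaries}

\paragraph{Notation.} Logarithms are in base $2$. The degree $d\ge3$ is fixed, and asymptotic notation may hide dependence on it. We regard the matchings of a $d$-matching graph as the classes of a proper edge coloring with colors $[d]$. Permutations are composed from right to left. In a rooted tree we write an edge as $e=uv$ with $u$ the parent, and the \emph{level} of $e$ is the depth of $v$.

\paragraph{Protocols.} An \emph{$(R,s)$-protocol} has $d$ players, public randomness, and a fixed sequence of speakers $c_1,\dots,c_R\in[d]$. In turn $i$, player $c_i$ writes $s$ bits on a shared blackboard. The blackboard and the public randomness determine the output. Streaming algorithms may be non-uniform and have free access to their random bits.

\paragraph{Fourier analysis.} For $f:\{\pm1\}^X\to\mathbb R$ and $S\subseteq X$, let $\hat f(S)=\E_z[f(z)\prod_{i\in S}z_i]$.

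\begin{proposition}[\cite{KKL}]\label{prop:kkl}
For $f:\{\pm1\}^X\to\{0,1\}$ and $\gamma\in(0,1)$, we have $\sum_S\gamma^{|S|}\hat f(S)^2\le(\E f)^{2/(1+\gamma)}$.
\end{proposition}

\paragraph{Ramanujan graphs.} A connected bipartite $d$-regular graph is \emph{Ramanujan} if its second largest adjacency eigenvalue is at most $2\sqrt{d-1}$. Let $\mathcal K$ be the set of numbers $q(q^2-1)$ with $q$ prime and $q\equiv13$ or $17\pmod{20}$. By the prime number theorem for arithmetic progressions, the ratio of consecutive elements of $\mathcal K$ tends to $1$.

\begin{proposition}[\cite{LPS}]\label{prop:lps}
For every $K\in\mathcal K$ there is a $6$-regular bipartite Ramanujan graph with $K$ vertices and girth at least $\log_5K$.
\end{proposition}

\begin{proposition}[\cite{HPS}]\label{prop:hps}
For every $t\ge1$, every bipartite Ramanujan graph has a $t$-fold covering graph that is again a bipartite Ramanujan graph.
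\end{proposition}

\section{A Lower Bound for High-Girth Unions of Matchings}

\begin{theorem}\label{thm:main}
For every $d\ge3$ there is a constant $C$ such that the following holds for all $p\ge1$ and $g>0$. Let $G$ and $G'$ be $d$-matching graphs on $n$ vertices, both of girth at least $g$. Every $p$-pass algorithm that distinguishes $G$ from $G'$ uses space
\[
s\ \ge\ n^{1-Cp/g}\cdot2^{-Cg}.
\]
Consequently, $s\ge n^{1-Cp/g-2C\sqrt{p/\log n}}$.
\end{theorem}

The second bound follows from the first by replacing $g$ with $\min\{g,\sqrt{p\log n}\}$.

\subsection{A High-Level Overview of the Proof of Theorem~\ref{thm:main}}

\paragraph{Step one: a communication problem on a tree.} Each edge of a tree of depth $L=\Theta(g)$ carries a permutation. Two special points are either fixed along every root-to-leaf path or swapped along every such path. We show that $R$ short messages decide which case holds with an advantage that is exponentially small in $L/R$. All other points are scrambled, and we think of them as noise.

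\paragraph{Step two: hiding a permutation without noise.} We run the path version of the problem forwards and then backwards, which cancels the noise. This gives a gadget, made of trees that we call locks, whose roots can be permuted without the algorithm noticing.

\paragraph{Step three: hiding a switch.} We reserve many copies of the tree inside the graph and surround them with locks. The locks absorb the noise of step one. Any switch elsewhere in the graph can then play the role of the two special points.

\paragraph{Step four: a path of switches.} We connect $G$ to $G'$ by switches that keep the girth large and avoid the reserved copies.

\subsection{Step One: The Hidden Swap Problem}

Let $T$ be a rooted tree with $m$ edges, properly colored by $[d]$, and let $E_c$ be its set of edges of color $c$. Assume that the root has one child and that all leaves have depth $L\ge2$. The root and the leaves form the \emph{boundary}, which has at most $m$ vertices. Let $\Omega=[M]\times\{\pm1\}$ and $o^\pm=(1,\pm1)$.

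\begin{problem}[Hidden Swap, $\HS_{T,M}$]
Player $c$ holds a permutation $\pi_e$ of $\Omega$ for each $e\in E_c$. For a leaf $w$, let $\pi_w$ be the composition of the permutations on the path from the root to $w$. The players must distinguish two cases.
\begin{itemize}
\item \textbf{Case $+$:} every $\pi_w$ fixes both $o^+$ and $o^-$.
\item \textbf{Case $-$:} every $\pi_w$ exchanges $o^+$ and $o^-$.
\end{itemize}
\end{problem}

\begin{lemma}\label{lem:hs}
For $R,s\ge1$, let $k=24Rm^3s\log^2(2M)$ and $\eta=2mR\,(k/M)^{1/(2d)}$, and suppose that $\eta\le1/2$. There are distributions $\nu_+$ and $\nu_-$, supported on the two cases, under which the acceptance probabilities of any $(R,s)$-protocol differ by at most $150\,\eta^{L/(4R)-1}$.
\end{lemma}

The rest of this subsection proves the lemma. We may assume that the protocol is deterministic and that $L\ge4R$. The hypothesis gives $k/M\le1/(4m)$, and in particular $m\le M$.

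\subsubsection*{The hard distributions}

We use permutations $\pi_e(x,\sigma)=(\tau_e(x),\sigma z_e(x))$, where $\tau_e$ permutes $[M]$ and $z_e\in\{\pm1\}^M$. We identify an input with its set of \emph{atoms} $(e,x,\tau_e(x),z_e(x))$. If $e=uv$, this atom has \emph{label} $x$ at $u$ and label $\tau_e(x)$ at $v$. Let $\mu$ be the uniform distribution on all such inputs, with no promise. For a set $S$ of atoms, we also write $S$ for the event that the input contains $S$.

Choose $x=(x_v)_{v\in T}$ with $x_v=1$ on the boundary and with the other $x_v\in[M]$ uniform and independent. For $b\in\{\pm1\}^L$ and an edge $e=uv$ of level $j$, define the \emph{special atom}
\[
a_e=(e,x_u,x_v,b_j).
\]
Let $\nu_{x,b}$ be $\mu$ conditioned on containing all $m$ special atoms, an event of probability $(2M)^{-m}$. Write $\chi(b)=\prod_jb_j$. Let $\nu_\pm$ be the average of $\nu_{x,b}$ over $x$ and over uniform $b$ with $\chi(b)=\pm1$. Under $\nu_{x,b}$ we have $\pi_w(1,\sigma)=(1,\sigma\chi(b))$ for every leaf $w$, so the promise holds.

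\subsubsection*{Refining the protocol}

We make the players reveal more information. The \emph{state} is everything revealed so far. For each player $c$, it determines the set $A_c$ of inputs consistent with it, and a set $F_c$ of \emph{fixed} atoms contained in all these inputs. Initially $F_c=\emptyset$. We maintain that $A_c$ is \emph{spread}:
\[
\mu(S\mid A_c)\le2^{|S|/m}\,\mu(S\mid F_c)\qquad\text{for every set $S$ of atoms of player $c$ disjoint from $F_c$.}
\]
Call a label \emph{marked at $v$} if an atom fixed in an earlier turn has this label at $v$, or if $v$ is a boundary vertex and the label is $1$. In each turn the speaker $c$ does the following, restricting $A_c$ after each part.
\begin{enumerate}
\item \emph{Message.} Send the message of the original protocol.
\item \emph{Exposure.} Announce and fix every atom of the input that has a marked label at one of its two ends.
\item \emph{Restoration.} Partition $A_c$ as follows. While the remaining set $A'$ is nonempty, take an inclusion-maximal set $S$, disjoint from $F_c$, with $\mu(S\mid A')\ge2^{|S|/m}\mu(S\mid F_c)>0$. Such a set exists because $\emptyset$ satisfies the inequality. Split off the members of $A'$ that contain $S$ as the next part. Announce the part containing the input, and fix its set $S$.
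\end{enumerate}
Each part is spread with respect to $F_c\cup S$, since a violating set could be added to $S$, contradicting maximality. The inputs leading to a state $\omega$ form the product set $\prod_cA_c$.

Let $f$ count the atoms fixed during restorations, and define
\[
\Phi=2^{f/m}\prod_c\frac{\mu(F_c)}{\mu(A_c)},\qquad k_0=6Rms\log(2M).
\]
Note that $k=4m^2k_0\log(2M)$. Call a final state \emph{good} if $\Phi\le2^{k_0}$.

\begin{claim}\label{clm:good}
Under every $\nu_{x,b}$, the final state is good except with probability $(2M)^{-m}$. In a good state, every edge has at most $k$ fixed atoms, and $(2M)^m/\mu(A_c)\le2^k$ for every $c$.
\end{claim}

\begin{proof}
We track the expectation of $\Phi$ under $\mu$, which starts at $1$. A message multiplies it by at most $2^s$. An exposure does not increase it, because the possible new events $F_c$ are disjoint subsets of the old one. In a restoration, let $A^j$ be the $j$-th part, $S^j$ its set, and $A^{\ge j}$ the set from which it was split off. The choice of $S^j$ gives
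\[
2^{|S^j|/m}\,\frac{\mu(F_c\cup S^j)}{\mu(A^j)}\le\frac{\mu(F_c)}{\mu(A^{\ge j})}.
\]
So the expectation grows by a factor of at most $\sum_j|A^j|/|A^{\ge j}|\le1+\ln|A_c|\le(2M)^3$. Altogether,
\[
\E_\mu\Phi\le\bigl(2^s(2M)^3\bigr)^R\le2^{k_0}(2M)^{-2m}.
\]
Markov's inequality and $\nu_{x,b}\le(2M)^m\mu$ give the first statement.

Every factor $\mu(F_c)/\mu(A_c)$ is at least $1$. A good state therefore has $f\le mk_0$ and $\mu(A_c)\ge2^{-k_0}\mu(F_c)$. The atoms of an input form $M$ disjoint copies of $T$ on the vertex set $V(T)\times[M]$. An exposed atom lies in a copy that already contains a fixed atom, or that contains $(v,1)$ for a boundary vertex $v$. Hence all fixed atoms lie in at most $f+m\le2mk_0\le k$ copies, which bounds their number on each edge. It also gives $\mu(F_c)\ge(2M)^{-2m^2k_0}$, and so
\[
\log\frac{(2M)^m}{\mu(A_c)}\le m\log(2M)+k_0+2m^2k_0\log(2M)\le k.\qedhere
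\]
\end{proof}

Put $q=2^{1/m}M/(M-k)$, so that $q^m\le3$. Consider a state between turns with at most $k$ fixed atoms on each edge. If $S$ consists of unfixed atoms on distinct edges of $E_c$, then spreadness gives
\begin{equation}\label{eq:spread}
(2M)^{|S|}\,\mu(S\mid A_c)\le q^{|S|}.
\end{equation}

\subsubsection*{How the players find the special atoms}

Fix a final state $\omega$ and labels $x$. An edge $e=uv$ is \emph{pinned in turn $i$} if an atom $(e,x_u,x_v,\pm1)$ is fixed during that turn. Call $x$ \emph{compatible} with $\omega$ if some input leading to $\omega$ has $\tau_e(x_u)=x_v$ for all $e=uv$. If $x$ is not compatible, then $\nu_{x,b}(\omega)=0$ for all $b$.

The \emph{history} of a compatible pair is $h=(P_1,\dots,P_R)$, where $P_i\subseteq E_{c_i}$ is the set of edges pinned in turn $i$. Let $U_i$ consist of the boundary and the endpoints of the edges in $P_1\cup\dots\cup P_i$. Write $P=\bigcup_iP_i$ and $U=U_R$. An edge of $P_i$ with no endpoint in $U_{i-1}$ is an \emph{accident}. Let $a(h)$ be the number of accidents.

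For $v\in U_{i-1}$, the label $x_v$ is marked at $v$ in turn $i$. By exposure and compatibility, every edge of color $c_i$ that touches $U_{i-1}$ and is not yet pinned gets pinned in turn $i$. A history is thus determined by its accidents and their turns. Hence
\begin{equation}\label{eq:count}
\text{at most $(mR)^a$ histories have $a$ accidents.}
\end{equation}

By induction on $i$, the level of an edge in $P_i$ is within $i-1$ of $1$, of $L$, or of the level of an accident. Call a level \emph{clean} if it differs by more than $R$ from $1$, from $L$, and from the level of every accident. An edge on a clean level has no endpoint in $U$. The number $\ell(h)$ of clean levels satisfies
\begin{equation}\label{eq:clean}
\ell(h)\ge L-4R\,(a(h)+1).
\end{equation}

The next two claims show that each accident and each clean level costs the protocol a small factor. For a history $h$, let $w_h(\omega,x,b)$ equal $(2M)^{|P|}$ if, for every $i$ and every $e\in P_i$, the atom $a_e$ is fixed during turn $i$. Otherwise let it be $0$. This weight depends on $x$ only through the labels on $U$, and it does not depend on the signs of the clean levels.

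\begin{claim}[``accidents are rare'']\label{clm:accident}
For every history $h$ and every $b$,
\[
\sum_{\omega\ \mathrm{good}}\mu(\omega)\,\E_xw_h(\omega,x,b)\le3\,(2k/M)^{a(h)}.
\]
\end{claim}

\begin{proof}
Define a function $Y_i$ of the state after turn $i$. It is $0$ if some edge has more than $k$ fixed atoms. Otherwise it is the average over $x$ of the weight defined as above from $P_1,\dots,P_i$ alone. Then $Y_0=1$, and the sum in the claim is at most $\E_\mu Y_R$.

Condition on the state after turn $i-1$. We may assume that it has at most $k$ fixed atoms on each edge, since otherwise $Y_i=0$. Fix all labels except those at the endpoints of the accidents in $P_i$. These endpoints lie outside $U_{i-1}$, and $P_i$ is a matching. So the weight from earlier turns is now determined, and so is the set $S$ of special atoms on the non-accident edges of $P_i$.

Whatever happens in turn $i$, if $Y_i\ne0$ then at most $k$ of the $M^2$ label pairs of an accident make its special atom fixed. Averaging over these labels, each accident contributes a factor of at most $2M\cdot k/M^2$. For the weight to be nonzero, the atoms of $S$ must also be unfixed before the turn and belong to the input. By~\eqref{eq:spread}, they contribute at most $q^{|S|}$ in expectation. If $P_i$ has $a_i$ accidents, we obtain
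\[
\E_\mu Y_i\le q^{|P_i|}(2k/M)^{a_i}\,\E_\mu Y_{i-1}.
\]
Multiplying over $i$ and using $q^m\le3$ proves the claim.
\end{proof}

Given $h$, write $b=(b',b'')$, where $b''$ consists of the signs on the clean levels. Define
\[
\Gamma_h(\omega,x,b')=\Bigl|\E_{b''}\Bigl[\chi(b'')\,(2M)^{m-|P|}\,\mu\bigl(\{a_e:e\notin P\}\mid\omega\bigr)\Bigr]\Bigr|
\]
if no edge outside $P$ is pinned for $(\omega,x)$. Otherwise let $\Gamma_h=0$.

\begin{claim}[``clean levels hide the sign'']\label{clm:sign}
Fix a history $h$, a good state $\omega$, the signs $b'$, and the labels on $U$. The average of $\Gamma_h$ over the remaining labels is at most $12\,\eta^{\ell(h)}$.
\end{claim}

\begin{proof}
For $e=uv\notin P$, define a function of the input by
\[
\varphi_e=\begin{cases}M\cdot\one[\tau_e(x_u)=x_v]&\text{if the level of $e$ is clean,}\\ 2M\cdot\one[a_e]&\text{otherwise.}\end{cases}
\]
On a clean level $j$ we have $2M\cdot\one[a_e]=\varphi_e\cdot(1+b_jz_e(x_u))$. Expand the product over all edges, and use that the players' inputs are independent given $\omega$. The expectation in the definition of $\Gamma_h$ becomes
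\[
\sum_J\prod_cg_{c,J}(x),\qquad g_{c,J}(x)=\E_\mu\Bigl[\prod_{e\in E_c\setminus P}\varphi_e\prod_{e=uv\in J\cap E_c}z_e(x_u)\ \Big|\ A_c\Bigr].
\]
Here $J$ ranges over the sets of edges on clean levels that contain an odd number of edges from each clean level. In particular, $|J|\ge\ell(h)$. On a clean level, $\varphi_e$ is the average of $2M\cdot\one[a_e]$ over the two signs. So~\eqref{eq:spread} gives $|g_{c,J}(x)|\le q^{|E_c|}$ whenever no edge outside $P$ is pinned.

Fix $J\ne\emptyset$ and a color $c$ for which $J_c=J\cap E_c$ has size $j\ge|J|/d$. We prove a better bound on average for this color. Fix all labels except those at the $2j$ endpoints of $J_c$, which lie outside $U$. Since $E_c$ is a matching,
\[
\prod_{e\in E_c\setminus(P\cup J_c)}\varphi_e=\kappa\cdot\one_B
\]
for an event $B$ and a number $1\le\kappa\le(2M)^m$ that do not depend on the free labels. We may assume that no edge in this product is pinned, since otherwise $\Gamma_h=0$. Put $Z=\kappa/\mu(A_c)$. Then $1\le Z\le2^k$ by Claim~\ref{clm:good}, and $\mu(A_c\cap B)\le q^{|E_c|}/Z$ by~\eqref{eq:spread}.

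Write the input of player $c$ as $(\tau,z)$ with $z\in\{\pm1\}^{E_c\times[M]}$, and let $f_\tau(z)$ be the indicator of $A_c\cap B$. With $S_x=\{(e,x_u):e=uv\in J_c\}$,
\[
g_{c,J}(x)=Z\cdot\E_\tau\Bigl[\hat f_\tau(S_x)\prod_{e=uv\in J_c}M\cdot\one[\tau_e(x_u)=x_v]\Bigr].
\]
Take absolute values inside the expectation. Averaging over the labels $x_v$ replaces the product by $1$. As the labels $x_u$ vary, $S_x$ runs over $M^j$ distinct sets of size $j$. We apply Cauchy--Schwarz, then Proposition~\ref{prop:kkl} with $\gamma=1/k$, and then Jensen's inequality over $\tau$:
\begin{align*}
\E|g_{c,J}(x)|&\le Z\,(k/M)^{j/2}\,\E_\tau\bigl[(\E_zf_\tau)^{1/(1+\gamma)}\bigr]\le Z\,(k/M)^{j/2}\,\mu(A_c\cap B)^{1/(1+\gamma)}\\
&\le Z^{\gamma}q^{|E_c|}(k/M)^{j/2}\le2q^{|E_c|}(k/M)^{|J|/(2d)}.
\end{align*}
Together with the pointwise bound for the other colors, $J$ contributes at most $6(k/M)^{|J|/(2d)}$ to the average of $\Gamma_h$. This also holds for $J=\emptyset$. There are at most $m^i$ sets $J$ of size $i$, so the total is at most $6\sum_{i\ge\ell(h)}\eta^i\le12\,\eta^{\ell(h)}$.
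\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hs}]
The final state determines the output. With $b$ uniform, the total variation distance between its distributions under $\nu_+$ and $\nu_-$ equals
\[
\sum_\omega\Bigl|\E_{x,b}\chi(b)\,\nu_{x,b}(\omega)\Bigr|.
\]
By Claim~\ref{clm:good}, states that are not good contribute at most $(2M)^{-m}$.

Let $\omega$ be good, and let $x$ be compatible with it, with history $h$. On a pinned edge, the special atom is either fixed or contradicts a fixed atom. Hence
\[
\nu_{x,b}(\omega)=\mu(\omega)\cdot w_h(\omega,x,b)\cdot(2M)^{m-|P|}\mu\bigl(\{a_e:e\notin P\}\mid\omega\bigr),
\]
and so $|\E_b\chi(b)\nu_{x,b}(\omega)|\le\mu(\omega)\,\E_{b'}[w_h\Gamma_h]$. The right side is nonnegative for every history, so we may bound it by its sum over all histories. For each history, average first over the labels outside $U$ using Claim~\ref{clm:sign}, and then apply Claim~\ref{clm:accident}. Put $a^*=L/(4R)-1$. By~\eqref{eq:count} and~\eqref{eq:clean}, the good states contribute at most
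\[
36\sum_{a\ge0}\Bigl(\frac{2mRk}{M}\Bigr)^a\eta^{\max\{0,\,4R(a^*-a)\}}\le36\sum_{a\ge0}\eta^{a^*+|a-a^*|}\le144\,\eta^{a^*}.
\]
Finally, $(2M)^{-m}\le\eta^{a^*}$, because $\eta\ge1/M$ and $m\ge L$.
\end{proof}

\subsection{Step Two: Hiding a Permutation Without Noise}

From now on, fix a $p$-pass algorithm with space $s$ for $n$-vertex graphs, and put $R=dp$. We use an integer $L\ge8R$, chosen in Section~\ref{sec:together}, and the parameters
\begin{equation}\label{eq:params}
\Lambda=d^{13L},\qquad M=\Bigl\lfloor\frac n{4d\Lambda}\Bigr\rfloor,\qquad N=2M+1.
\end{equation}
We apply Lemma~\ref{lem:hs} only to trees with at most $d^L$ edges. Let $\eta$ denote its parameter for $m=d^L$, and let $\eps=150\,\eta^{L/(4R)-1}$. We assume for now that $g\ge13L$, $\Lambda^3\le n$ and $\eta\le1/2$.

A \emph{scheduled graph} is a simple $n$-vertex graph in which each edge has a \emph{slot} in $[d]$. To stream it, name its vertices by a uniformly random bijection with $[n]$. Then list the edges slot by slot, in lexicographic order within each slot. Let $\acc(H)$ be the probability that the algorithm accepts this stream. It is invariant under isomorphisms that preserve slots.

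\begin{observation}\label{obs:sim}
Suppose that each input of $\HS_{T,M}$ defines a scheduled graph whose edges in slot $c$ are determined by the input of player $c$. Then the expected values of $\acc$ under $\nu_+$ and $\nu_-$ differ by at most $\eps$.
\end{observation}

\begin{proof}
The players choose the vertex names publicly and run the algorithm, writing down its memory after each slot. This is an $(R,s)$-protocol.
\end{proof}

Suppose a graph contains disjoint copies of a rooted tree, and write $(v,i)$ for the vertex $v$ in copy $i$. To \emph{wire} a tree edge $uv$ by a permutation $\sigma$ is to replace each edge $(u,i)(v,i)$ by $(u,i)(v,\sigma(i))$, in the same slot.

A \emph{lock} is a rooted tree of depth $2L$ in which every vertex of smaller depth has $d-1$ children. For $j\le L$, its edges on levels $j$ and $2L+1-j$ have slot $1$ if $j$ is odd and slot $2$ if $j$ is even. Fix an index set $I$ of size $N$. A \emph{lock family} in a scheduled graph consists of vertex-disjoint locks indexed by $I$, whose vertices of depths $1,\dots,2L-1$ have no other edges. To \emph{twist} the family by $\sigma$ is to wire every edge of level $1$ by $\sigma$.

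\begin{lemma}\label{lem:lock}
Twisting a lock family by an even permutation changes $\acc$ by at most $N\eps$.
\end{lemma}

\begin{proof}
Let $H^\sigma$ be the graph twisted by $\sigma$. An even permutation of $I$ is a product of at most $N$ three-cycles. So it suffices to prove $|\acc(H^\sigma)-\acc(H^{\sigma\zeta})|\le\eps$ for every permutation $\sigma$ and every three-cycle $\zeta$.

Suppose that, for each $j$, we wire all edges of level $j$ by a permutation $\sigma_j$. The result is isomorphic to $H^{\sigma_{2L}\cdots\sigma_1}$. To see this, rename each vertex $(v,i)$ of depth $j\in[2L-1]$ as $(v,\sigma_{2L}\cdots\sigma_{j+1}(i))$.

Identify $I$ with $\Omega\cup\{o\}$, where $o$ is one extra point, in such a way that $\zeta=(o^+\,o)(o^-\,o)$. Let $\alpha=(o^+\,o)$. Take an input $\pi_1,\dots,\pi_L$ of Hidden Swap on a path with colors $1,2,1,2,\dots$, and extend each $\pi_j$ by fixing $o$. Wire the $2L$ levels, in order, by
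\[
\pi_1,\ \dots,\ \pi_L,\qquad\pi_L^{-1}\alpha,\ \pi_{L-1}^{-1},\ \dots,\ \pi_2^{-1},\ \sigma\alpha\pi_1^{-1}.
\]
The permutation $\pi_j$ affects only levels $j$ and $2L+1-j$, and their slot belongs to the player who holds it.

With $\pi=\pi_L\cdots\pi_1$, the product over all levels is $\sigma\alpha\pi^{-1}\alpha\pi$. In Case $+$ we have $\pi^{-1}\alpha\pi=\alpha$, so the product is $\sigma$. In Case $-$ we have $\pi^{-1}\alpha\pi=(o^-\,o)$, so the product is $\sigma\zeta$. Observation~\ref{obs:sim} completes the proof.
\end{proof}

\subsection{Step Three: Hiding a Switch}

\paragraph{Frozen balls.} By the \emph{ball} around a vertex of $G$ or $G'$ we mean the subgraph formed by all edges with an endpoint at distance less than $6L$ from it. Since the girth is at least $13L$, every ball is the properly colored $d$-regular tree of depth $6L$. Its vertices of depth less than $6L$ are \emph{interior}.

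At most $\Lambda$ vertices lie within distance $12L$ of any vertex. A greedy choice therefore finds, in each of $G$ and $G'$, at least $n/\Lambda\ge d(N+\Lambda)$ vertex-disjoint balls. Put the two graphs on a common vertex set $V$ so that $d(N+\Lambda)$ of these balls coincide, including their colors. Call these balls \emph{frozen}.

To each color $c$ we assign $N$ frozen balls as \emph{pool balls}, indexed by $I$, and $\Lambda$ others as \emph{parking balls}. In each parking ball assigned to $c$, the edge of color $c$ at the center is a \emph{parking edge}. Parking edges are needed only in step four.

A $d$-matching graph on $V$ is \emph{admissible} if its girth exceeds $5L$ and it contains all colored edges of the frozen balls, except possibly some parking edges. Both $G$ and $G'$ are admissible.

\paragraph{The schedule.} Let $T_c$ be the following tree of depth $L$. Its root has a single edge, of color $c$, and each vertex of depth $1,\dots,L-1$ has one edge of every color. It has at most $d^L$ edges.

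Each pool ball assigned to $c$ contains a copy of $T_c$ rooted at its center. Every boundary vertex of this copy has $d-1$ edges outside the copy. Following them outwards for $2L$ steps gives a tree with the shape of a lock. These trees are disjoint and lie within distance $3L$ of the center.

We schedule an admissible graph as follows. The trees just described get the slots of a lock. Every other edge gets its color as its slot. Each boundary vertex of $T_c$ then has its own lock family.

Lemma~\ref{lem:lock} covers only even permutations, so we have to keep track of one parity for each color. Fix a transposition $\beta$ of $I$. For an admissible graph $H$ and $y\in\mathbb F_2^d$, let $H[y]$ be the scheduled graph above, with the family at the root of $T_c$ twisted by $\beta$ whenever $y_c=1$.

A \emph{switch of color $c$} replaces two edges $u^+v^+$ and $u^-v^-$ of color $c$ by the edges $u^+v^-$ and $u^-v^+$ of color $c$. Let $\mathbf e_c$ be the $c$-th unit vector of $\mathbb F_2^d$.

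\begin{lemma}\label{lem:switch}
If admissible graphs $H$ and $H'$ differ by a switch of color $c$, then for every $y$,
\[
\bigl|\acc(H[y])-\acc(H'[y+\mathbf e_c])\bigr|\le3n\eps.
\]
\end{lemma}

\begin{proof}
We first find two more copies of $T_c$. Let $H^0$ be $H$ without the two switched edges. Each of the four pairs consisting of one $u$-vertex and one $v$-vertex is an edge of $H$ or of $H'$. Hence each such pair has distance at least $5L$ in $H^0$.

The pairs $\{u^+,u^-\}$ and $\{v^+,v^-\}$ cannot both have distance at most $2L$ in $H^0$. Otherwise $H$ would have a closed walk of length at most $4L+2\le5L$ that uses $u^+v^+$ exactly once, and hence a cycle of length at most $5L$. By symmetry, assume that $v^+$ and $v^-$ have distance more than $2L$.

The edge $u^+v^+$, together with all paths of length $L-1$ from $v^+$ in $H^0$, is then a copy of $T_c$ rooted at $u^+$. The same holds for $u^-v^-$, and the two copies are vertex-disjoint. The four switched vertices are not interior to any pool ball, so they are at distance at least $3L$ from all pool copies and locks. The two new copies therefore avoid the pool copies and locks, and their slots equal their colors.

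Index the new copies by $o^+$ and $o^-$. Identify the other $2M-2$ points of $\Omega$ with elements of $I$ that are fixed by $\beta$. We now have copies of $T_c$ in $H[y]$ indexed by $I\cup\{o^+,o^-\}$, a set that contains $\Omega$.

Given an input of $\HS_{T_c,M}$, extend each $\pi_e$ by the identity. Let $\sigma_e$ be whichever of $\pi_e$ and $\pi_e\beta$ is even, and wire $e$ by $\sigma_e$. Each player can do this for its own edges. For a vertex $v$ of $T_c$, let $\sigma_v$ be the composition of the $\sigma_e$ along the path from the root to $v$. Every $\sigma_v$ is even.

To identify the resulting graph, let $\xi=(o^+\,o^-)$. Put $\lambda=\mathrm{id}$ in Case $+$ and $\lambda=\xi\beta$ in Case $-$. For each non-root vertex $v$ of $T_c$, rename $(v,i)$ as $(v,\lambda\sigma_v^{-1}(i))$. The root edge is now wired by $\lambda$, and every other edge of $T_c$ is wired by the identity.

Among the renamed vertices, only the leaves have edges outside the copies. For a leaf $w$, the permutation $\lambda\sigma_w^{-1}$ is even, and by the promise it fixes $o^+$ and $o^-$. So the only other effect of the renaming is to twist the lock family at each leaf by an even permutation.

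In Case $-$, also rename the root of copy $i$ as the root of copy $\beta(i)$. This twists the root family by a further $\beta$. It leaves the root edge wired by $\xi$, which is exactly the switch.

Thus, up to even twists of the families at the leaves, the graph is isomorphic to $H[y]$ in Case $+$ and to $H'[y+\mathbf e_c]$ in Case $-$. There are at most $n/N$ such families, since their roots are distinct vertices. By Lemma~\ref{lem:lock}, the twists change $\acc$ by at most $n\eps$ in each case. Observation~\ref{obs:sim} now bounds the difference by $(2n+1)\eps$.
\end{proof}

\subsection{Step Four: A Path of Switches}

\begin{lemma}\label{lem:path}
There is a sequence of at most $2d^2n^2$ switches that transforms $G$ into $G'$, passes only through admissible graphs, and uses each color an even number of times.
\end{lemma}

It is easier to keep the girth large if a few edges may be missing. We first connect $G$ to $G'$ in this relaxed sense, by a greedy argument in the style of Erd\H{o}s and Sachs~\cite{ES}.

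In a properly colored graph on $V$, a \emph{$c$-hole} is a vertex with no edge of color $c$. The number of $c$-holes is even, because $n$ is even. A \emph{partial graph} is a graph on $V$, properly colored by $[d]$, that has girth more than $5L$, contains all frozen balls, and has at most $\Lambda$ holes of each color. Below, edges are always compared together with their colors.

\begin{claim}\label{clm:partial}
One can transform $G$ into $G'$ through partial graphs using at most $d^2n^2/2$ insertions and deletions of single edges.
\end{claim}

\begin{proof}
Call a partial graph \emph{saturated} if any two holes of the same color have distance less than $5L$. It then has at most $d^{5L}$ holes of each color. The graph $G$ is saturated. Given a saturated $D\ne G'$, pick an edge $xy$ of $G'$ that is not in $D$, say of color $c$, and do the following.
\begin{enumerate}
\item Delete every edge that is not in $G'$ and has an endpoint within distance $5L$ of $x$ or $y$ in $D$. This adds at most $4d^{5L+1}$ holes of each color, so their number stays below $\Lambda$.
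\item Insert $xy$. Both endpoints are now $c$-holes. A cycle of length at most $5L$ through $xy$ would lie entirely in $G'$, so there is no such cycle.
\item While two holes of the same color have distance at least $5L$, join them by an edge of that color. The girth stays above $5L$.
\end{enumerate}
The result is saturated. No edge of $G'$ is ever deleted, and in particular no frozen edge. So we reach $G'$ within $dn/2$ rounds, each of which has at most $dn$ moves.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Order the parking edges of each color. A \emph{completion} of a partial graph is obtained as follows. For each color $c$, if there are $2j$ holes of color $c$, delete the first $j$ parking edges of that color. Then match their $2j$ endpoints to these holes, in any way, by edges of color $c$.

Every completion is admissible. Holes are never interior to a frozen ball, so no parallel edges arise. A cycle through a new edge visits an endpoint of a deleted parking edge. From there it must follow the tree on that side of the deleted edge down to depth $6L$, so it has length at least $6L$.

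Exchanging the partners of two $c$-holes is a switch from one completion to another. Now let $D$ and $D+xy$ be partial graphs, and take any completion of $D$. With at most two such exchanges, we can match $x$ and $y$ to the two ends of the last deleted parking edge of the color of $xy$. One more switch restores this parking edge and creates $xy$, which gives a completion of $D+xy$. In the other direction, one switch turns any completion of $D+xy$ into a completion of $D$. The graphs $G$ and $G'$ are their own completions. So Claim~\ref{clm:partial} yields a sequence of at most $3d^2n^2/2$ switches.

It remains to correct the parities. Take two parking edges of color $c$ in $G'$. The three perfect matchings on their four endpoints give three graphs, which are admissible by the same girth argument. Any two of them differ by a switch. Hence we can go from $G'$ back to $G'$ with three switches of color $c$. We do this for each color that has been used an odd number of times, which adds at most $3d$ switches.
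\end{proof}

\subsection{Putting Everything Together: Proof of Theorem~\ref{thm:main}}\label{sec:together}

Let $C$ be sufficiently large in terms of $d$. The hidden constants below do not depend on $C$. If $g\le Cp$ or $g\ge(\log n)/C$, the claimed bound is at most $1$ and holds trivially. So assume $Cp<g<(\log n)/C$, which also gives $n>2^{C^2}$. Suppose for a contradiction that $s<n^{1-Cp/g}2^{-Cg}$.

Put $L=\lfloor g/13\rfloor$. Then $L\ge8R$, $L\ge g/14$ and $\Lambda^3\le n$. With $m=d^L$ and $M$ as in~\eqref{eq:params},
\[
\eta^{2d}=(2mR)^{2d}\cdot\frac kM\le2^{O(g)}\cdot\log^2n\cdot\frac sn.
\]
Since $g+(\log n)/g\ge2\sqrt{\log n}$, we have $\log^2n\le2^{O(g)}n^{O(1/g)}$. The assumption on $s$ then gives $\eta^{2d}\le n^{-Cp/(2g)}$. In particular $\eta\le1/2$, so all the assumptions made in step two hold. Moreover,
\[
\eps\le150\,\eta^{L/(8dp)}\le150\,n^{-CL/(32d^2g)}\le n^{-4}.
\]

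Apply Lemma~\ref{lem:switch} along the sequence of Lemma~\ref{lem:path}, starting from $G[0]$. Each color is used an even number of times, so we end at $G'[0]$. Therefore
\[
\bigl|\acc(G[0])-\acc(G'[0])\bigr|\le2d^2n^2\cdot3n\eps\le\frac{6d^2}n<\frac13.
\]
But $G[0]$ and $G'[0]$ are the graphs $G$ and $G'$ themselves, with slots attached. An algorithm that distinguishes them has $\acc(G[0])\ge2/3$ and $\acc(G'[0])\le1/3$, a contradiction.\qed

\section{The Complexity of One-vs-Many-Expanders}

\begin{problem}[$\OME_{n,K}$]
Let $K\in\mathcal K$ and $n=tK$ for an integer $t\ge2$. The goal is to distinguish the following two kinds of graphs.
\begin{itemize}
\item \textbf{One:} a $6$-regular bipartite Ramanujan graph on $n$ vertices.
\item \textbf{Many:} a disjoint union of $t$ such graphs, each on $K$ vertices.
\end{itemize}
\end{problem}

\begin{theorem}\label{thm:ovme}
The following bounds hold for $\OME_{n,K}$.
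\begin{enumerate}
\item Every $p$-pass algorithm uses $n^{1-O(p/\log K+\sqrt{p/\log n})}$ space.
\item There is an algorithm with $O(\log K)$ passes and $O(\sqrt K\log n)$ space.
\item If $p\le\log K\le\sqrt{\log n}$ and $n$ is sufficiently large, the $p$-pass space complexity is $n^{1-\Theta(p/\log K)}$.
\end{enumerate}
\end{theorem}

The algorithms use known ideas. The one in part 2 is the collision test of Goldreich and Ron~\cite{GR}. The one in part 3 adapts the sampling algorithm for cycles in~\cite{AN}.

\begin{proof}
\emph{Part 1.} Let $X$ be the $K$-vertex graph of Proposition~\ref{prop:lps}. Let $G$ be a Ramanujan $t$-fold cover of $X$, given by Proposition~\ref{prop:hps}, and let $G'$ consist of $t$ disjoint copies of $X$. Both are bipartite and $6$-regular, and hence are $6$-matching graphs. Passing to a cover does not decrease the girth, so both have girth at least $\log_5K$. Theorem~\ref{thm:main} applies.

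\emph{Part 2.} Let $W$ be the transition matrix of the lazy random walk. On each component, its eigenvalues other than $1$ lie in $[0,0.9]$. Let $r=\Theta(\log K)$ be the least even integer with $0.9^r\le0.1/K$. For every vertex $v$,
\[
W^r(v,v)\ge\frac1K\ \text{ in the Many case},\qquad W^r(v,v)\le\frac1n+\frac{0.1}K\le\frac{0.6}K\ \text{ in the One case}.
\]
The number $W^r(v,v)$ is the probability that two independent walks of length $r/2$ from $v$ end at the same vertex. It is $O(1/K)$ in both cases, so counting collisions among $O(\sqrt K)$ walks separates the cases~\cite{GR}. Each pass advances all the walks by one step.

\emph{Part 3.} In this range $\sqrt{p/\log n}\le p/\log K$, so the lower bound follows from part 1. For the upper bound, note that $p\le r$ and put $j=\lceil r/p\rceil\le2r/p$. Sample each vertex independently with probability $n^{-1/(2j)}$. In $p$ passes, store all edges incident to a vertex within distance $p-1$ of the sample.

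Call a closed lazy walk $v_0,\dots,v_r=v_0$ \emph{seen} if $v_0,v_p,\dots,v_{(j-1)p}$ are all sampled. This has probability at least $n^{-1/2}$, and all edges of a seen walk are stored. Let $X_v$ be the sum, over the seen closed walks from $v$, of the probability of the walk divided by the probability that it is seen. Then $\E X_v=W^r(v,v)\le1$ and $0\le X_v\le\sqrt n$, so $\mathrm{Var}\,X_v\le\sqrt n$.

The variables $X_u$ and $X_v$ are independent when $u$ and $v$ have distance more than $2r$. Hence
\[
\mathrm{Var}\sum_vX_v\le n\cdot6^{2r+1}\cdot\sqrt n=o\bigl((n/K)^2\bigr).
\]
By Chebyshev's inequality, comparing $\sum_vX_v$ with $0.8\,n/K$ gives the right answer with probability $1-o(1)$. We abort if the sample exceeds ten times its expected size, which adds at most $1/10$ to the error. The space is $O(n^{1-p/(4r)}\,6^{p}\log n)$. This is $n^{1-\Omega(p/\log K)}$, because $n^{1/r}=2^{\Omega(\sqrt{\log n})}$.
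\end{proof}

\begin{remark}
The expanders in~\cite{ACLMW} have degree $\Theta(\log n)$ and edge expansion $\Omega(\log n)$. To obtain such instances, replace every vertex by $\lceil\log n\rceil$ copies and every edge by a complete bipartite graph. This can be done as the edges arrive, and it multiplies all nonzero eigenvalues by the number of copies. The lower bound loses only a logarithmic factor.
\end{remark}

\begin{remark}
Part 1 applies to any parameter that separates the two cases. For example, it holds for deciding whether the spectral gap of a $6$-regular graph is $0$ or at least $6-2\sqrt5$. It also holds for deciding whether the largest component has $K$ vertices or $n$.
\end{remark}

\section{A Lower Bound for Estimating the Hierarchical Clustering Cost}

An $\alpha$-approximation algorithm outputs a number in $[\OPT,\alpha\cdot\OPT]$ with probability at least $2/3$. Every edge is charged between $2$ and $n$, so $n\cdot|E|$ is an $(n/2)$-approximation.

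\begin{theorem}\label{thm:hc}
Let $2\le Q\le n$. Every $p$-pass $(n/Q)$-approximation algorithm for $\OPT$ on unweighted $n$-vertex graphs of maximum degree $6$ uses $n^{1-O(p/\log Q+\sqrt{p/\log n})}$ space.
\end{theorem}

\begin{proof}
The bound is trivial for bounded $Q$, so assume that $Q$ is large. Pick $K\in\mathcal K$ with $Q/200\le K\le Q/100$, and let $n'=K\lfloor n/K\rfloor\ge n/2$. Take an instance of $\OME_{n',K}$ and add $n-n'$ isolated vertices, which does not change $\OPT$.

In the Many case, first separating the components charges each of the $3n'$ edges at most $K$. So $\OPT\le3n'K$.

In the One case, take an optimal hierarchy of the expander, which we may assume to be binary~\cite{Das}. As in~\cite{ACLMW}, it has a cluster $S$ with $n'/3\le|S|\le2n'/3$, and every edge leaving $S$ is charged at least $n'/3$. By the spectral gap, the number of such edges is at least
\[
(6-2\sqrt5)\cdot\frac{|S|\,(n'-|S|)}{n'}\ge\frac{n'}4.
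\]
So $\OPT\ge(n')^2/12$.

The ratio between the two cases is at least $n'/(36K)>n/Q$. The algorithm therefore solves $\OME_{n',K}$, and part 1 of Theorem~\ref{thm:ovme} gives the bound.
\end{proof}

\end{document}
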